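\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Motif-aware clustering below the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far motif counts can push community recovery below the Kesten--Stigum threshold, the benchmark for spectral methods based on edges. In the planted partition model, low-degree polynomials cannot cross this threshold until there are about $\sqrt n$ communities. We show that for general connectivity matrices the critical number is $n^{1/3}$.

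We consider block models of density at most $1/2$ with $k=n^{\chi}$ equally likely communities, equal expected degrees, and no edge probability below a quarter of the density. For $\chi<1/3$, polynomials of degree $n^{\Omega(1)}$ fail below the threshold in every such model. For $1/3<\chi<3/5$, we construct dense models, polynomially far below the threshold, in which triangle counts lead to exact recovery in polynomial time. Together with known results, our bounds locate the critical signal-to-noise ratio at $\min\{1,(n/k^3)^{1/4},n/k^2\}$, up to a factor $n^{o(1)}$. Below it low-degree polynomials fail in every model of the class, and just above it some model admits efficient recovery. With longer cycles in place of triangles, the exponent $1/3$ is also attained in models of arbitrarily small polynomial degree.
\end{abstract}

\section{Introduction}

This paper starts from a question about the purpose of motifs: {\em when do triangles reveal communities that are too faint for spectral clustering on edges}? Tsourakakis, Pachocki and Mitzenmacher \cite{TPM} argue that triangles carry a clearer community signal than edges, and cluster graphs using the numbers $t(u)$ and $t(u,v)$ of triangles at a vertex and at an edge. They support this view in a planted partition model, and ask how motif-based weights should be chosen. In their example the signal is strong, so edges would also suffice. A real separation must be sought below the Kesten--Stigum (KS) threshold $\snr=1$, where $\snr$ is the signal-to-noise ratio of the strongest community eigenvector.

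For the planted partition model with $k$ communities, Chin, Mossel, Sohn and Wein \cite{CMSW} showed that the threshold can be crossed when $k\gg\sqrt n$, and that low-degree polynomials cannot cross it when $k\le n^{1/2-\epsilon}$. But in that model all communities look alike, so $t(u)$ says nothing about the community of $u$. We show that this symmetry hides a whole phase in which triangles help.

\spara{Contributions.} Call a block model {\em balanced} if its communities are equally likely, all have the same expected degree, the edge density $q$ is at most $1/2$, and every edge probability is at least $q/4$. The connectivity matrix is otherwise arbitrary. Let $k=\lfloor n^\chi\rfloor$, with $\chi\in(0,1)$ fixed.

\begin{itemize}
\item We prove a lower bound for all balanced models, sparse or dense (Theorem~\ref{thm:lower}). If $\snr\le1$ and both $\snr\cdot k^2/n$ and $\snr^4k^3/n$ are polynomially small, then no polynomial of degree $n^{c}$, for some $c>0$, correlates with the labels of a pair of vertices. For $\chi<1/3$ this holds all the way up to the KS threshold. The theorem also covers unequal communities and infinite label sets.

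\item We show that the term $\snr^4k^3/n$ is necessary (Theorem~\ref{thm:dense}). For $1/3<\chi<3/5$ we construct dense balanced models in which this term is an arbitrarily small positive power of $n$, and triangle counts yield exact recovery.

\item We show that the exponent $1/3$ does not rely on high density (Theorem~\ref{thm:sparse}). For $1/3<\chi\le1/2$ and any $\alpha>0$, some balanced model of average degree at most $n^\alpha$ lies polynomially below the threshold and is recovered exactly using cycles of constant length.
\end{itemize}

Table~\ref{tab:phases} gives the resulting picture. Our algorithms are for specific models with known parameters. Our lower bound is a statement about polynomials, and does not exclude all efficient algorithms.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|}\hline
Number of communities & Critical $\snr$ & Attained in some model by \\ \hline
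$k\le n^{1/3}$ & $1$ & paths (weak recovery \cite{CMSW}) \\
$n^{1/3}<k<n^{3/5}$ & $(n/k^3)^{1/4}$ & triangles (Theorem~\ref{thm:dense}) \\
$n^{3/5}\le k<n$ & $n/k^2$ & cliques (\cite{CGV}, Proposition~\ref{prop:clique}) \\ \hline
\end{tabular}
\caption{\label{tab:phases} The critical ratio over all balanced models with $k=\lfloor n^\chi\rfloor$, up to a factor $n^{o(1)}$.}
\end{table}

The exponent $1/3$ has a short explanation. Near the KS threshold, the community of a vertex can shift its centered triangle count by about $k/\sqrt n$ standard deviations. This is too little to classify the vertex. Now let each vertex add up the triangle counts of its neighbors. The vector of shifts is multiplied by the normalized connectivity matrix, and a matrix of norm one can collect a vector spread over $k$ coordinates into a single coordinate. That coordinate gains a factor $\sqrt k$. So one community can become visible when $k^{3/2}\gg\sqrt n$, and it can then be used to find the others.

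\spara{Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} defines the model and states the recovery results. Section~\ref{sec:found} states the lower bound and contains the main proofs.

\spara{Notation.} The graph $G$ has vertex set $[n]$ and adjacency matrix $A$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\diag(M)$ for the vector of diagonal entries of $M$. For a set $H$ of edges, $X^H=\prod_{e\in H}X_e$. An event holds \whp{} if its probability tends to $1$. Implied constants may depend on the fixed exponents.

\section{Related Work}
\label{sec:related}

\spara{Motif-aware clustering.} Reweighting edges by motif counts was proposed independently in \cite{TPM} and by Benson, Gleich and Leskovec \cite{BGL}. Centered, or signed, triangle counts were used by Bubeck, Ding, Eldan and R\'acz \cite{BDER} to test for latent geometry. Bangachev and Bresler \cite{BB} ask which signed counts best distinguish a block model from $G(n,1/2)$. Our subject is recovery of the communities.

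\spara{The KS threshold.} Decelle et al.\ \cite{DKMZ} predicted that the KS threshold governs efficient recovery for fixed $k$. Abbe and Sandon \cite{AS} proved that it can be reached. Schramm and Wein \cite{SchW} introduced low-degree lower bounds for estimation, and Sohn and Wein \cite{SoW} obtained the sharp bound for sparse block models with fixed $k$. According to \cite{CMSW}, their method extends to planted partitions with $k\ll n^{1/8}$. Our proof uses their strategy of building a dual certificate recursively over subgraphs.

\spara{Many communities.} The transition at $k=\sqrt n$ is due to \cite{CMSW}. Carpentier, Giraud and Verzelen \cite{CGV} study $k\ge\sqrt n$, where they prove low-degree bounds and recover communities by counting cliques. Both papers treat the planted partition model. Kanade, Mossel and Schramm \cite{KMS} showed that a few revealed labels can help below the KS threshold when $k$ is large. In our models no labels are revealed, and the first ones come from motifs.

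\spara{Sums indexed by graphs.} Mingo and Speicher \cite{MS} bound sums of products of matrix entries by reading a graph as a product of operators. Lemma~\ref{lem:count} adapts this idea to rooted graphs and kernels. For finite block models it can also be deduced from their theorem. A gain of $\sqrt k$ across a bridge already appears in their extremal examples. We show that this gain can be turned into a recovery algorithm.

\section{Algorithms}
\label{sec:alg}

\subsection{Theoretical Framework}

A {\em model} consists of a probability space $(\Omega,\pi)$ and a symmetric measurable function $W:\Omega^2\to[0,1]$. Labels $x_1,\dots,x_n$ are drawn independently from $\pi$. Given the labels, each pair $uv$ is an edge independently with probability $W(x_u,x_v)$. We always assume that the model is {\em regular}: for some $q\in(0,1/2]$,
\[
\int W(x,y)\,d\pi(y)=q\qquad\text{for every }x .
\]
Without this assumption degrees alone may reveal labels. Put
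\[
\sigma=\sqrt{q(1-q)},\qquad U=\frac{W-q}{\sigma},\qquad X_{uv}=\frac{A_{uv}-q}{\sigma}\quad(u\ne v),\qquad X_{uu}=0 .
\]
Let $\lambda$ be the norm of $U$ as an operator on $L^2(\pi)$, and define
\[
\snr=n\lambda^2 .
\]
If $d=nq$ and $\lambda_2$ is the largest nontrivial eigenvalue of $W/q$ in absolute value, then $\snr=d\lambda_2^2/(1-q)$. A model is balanced if $\Omega=[k]$, $\pi$ is uniform and $W\ge q/4$. {\em Exact recovery} means finding the partition into label classes \whp.

Our two algorithms first find one community and then move along a chain of communities. The second stage is the following observation.

\begin{lemma}\label{lem:chain}
Let $k\ge3$, let $V'\subseteq[n]$, and let $B_x$ be the set of vertices of $V'$ with label $x$. Suppose that an efficient test declares a vertex $u$ attached to the set $B_x$ exactly when $|x_u-x|\le1$. Then all labels can be found efficiently from $B_1$.
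\end{lemma}

\noindent Indeed, with $B_0=\emptyset$, the set $B_{x+1}$ consists of the vertices of $V'\setminus(B_{x-1}\cup B_x)$ attached to $B_x$. The sets to which a vertex is attached then determine its label.

\subsection{Proposed Method: seeding by triangles}

Define the {\em triangle score} of a vertex $u$ by
\[
L(u)=\sum_{v,w,z}X_{uv}X_{vw}X_{wz}X_{zv}=\sum_{v}X_{uv}\Big((X^3)_{vv}-2X_{uv}(X^2)_{uv}\Big).
\]
The first sum is over ordered triples of distinct vertices other than $u$. Thus $L(u)$ is a signed count of triangles joined to $u$ by one edge.

Our model has two kinds of communities, tighter and looser, which alternate along a path. Community $1$ has a slight preference for the tighter ones. Formally, let $b_x=(-1)^x$. Let $T$ be the $k\times k$ tridiagonal matrix with $T_{xx}=5+b_x$ and $T_{x,x\pm1}=1$. With $\Pi=I-\one\one^{\top}/k$, set
\begin{equation}\label{eq:model}
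M=\Pi\Big(T+\frac{e_1b^{\top}+b\,e_1^{\top}}{\sqrt k}\Big)\Pi,\qquad W(x,y)=\frac{1+\mu M_{xy}}2 .
\end{equation}

\begin{algorithm}[ht]
\caption{\label{alg:seed}{\sc TriangleSeed}}
\begin{algorithmic}
\REQUIRE Graph $G$, parameters $k$ and $\mu$
\STATE Compute $L(u)$ for every $u$, and set $\Lambda\leftarrow\mu^4(n/k)^3\sqrt k$
\STATE $B_1\leftarrow\{u:L(u)>39\Lambda\}$
\STATE Call $u$ attached to a set $B$ if $\sum_{v\in B}X_{uv}>\mu|B|/2$
\STATE Output the labels given by Lemma~\ref{lem:chain} with $V'=[n]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dense}
Fix $\chi\in(1/3,3/5)$ and $\beta$ with $\max\{0,2\chi-1\}<\beta<(3\chi-1)/4$. Let $k=\lfloor n^\chi\rfloor$ and $\mu=kn^{-(1+\beta)/2}$. For large $n$, \eqref{eq:model} defines a balanced model with $q=1/2$, positive semidefinite $U$, and $\snr=\Theta(n^{-\beta})$. In this model Algorithm~\ref{alg:seed} achieves exact recovery with $O(n^3)$ arithmetic operations.
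\end{theorem}

\subsection{Other motifs}

In sparse graphs we replace the triangle by a longer cycle, and the joining edge by a path.

\begin{theorem}\label{thm:sparse}
Fix $\chi\in(1/3,1/2]$ and $\alpha>0$. For large $n$ there is a balanced model with $k=\lfloor n^\chi\rfloor$, $nq\le n^\alpha$ and $\snr\le n^{-\Omega(1)}$ in which exact recovery is possible in polynomial time.
\end{theorem}

The last row of Table~\ref{tab:phases} is an easy instance of the phenomenon studied in \cite{CGV}. We include a proof for completeness.

\begin{proposition}\label{prop:clique}
Fix $\chi\in(1/2,1)$ and $0<\beta<2\chi-1$. For large $n$ there is a balanced model with $k=\lfloor n^\chi\rfloor$ and $\snr=\Theta(n^{-\beta})$ in which exact recovery is possible in polynomial time.
\end{proposition}

\section{Theoretical Foundations}
\label{sec:found}

\subsection{Preliminaries}

Besides Chernoff bounds, we use three standard facts.
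\begin{enumerate}
\item[(F1)] If $f$ is a multilinear polynomial in independent variables of variance at most $1$, then $\Var f\le\sum_i\E(\partial_if)^2$. This follows from the Efron--Stein inequality.
\item[(F2)] If $f$ has degree at most $4$ in independent Bernoulli variables with means in $[1/4,3/4]$, then $\E|f-\E f|^p\le C_p(\Var f)^{p/2}$ for each $p\ge2$ \cite[Chapter 10]{OD}.
\item[(F3)] If $Z$ is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$, then $\E\|Z\|^4=O(n^2)$ \cite[Section 4.4]{V}.
\end{enumerate}

\subsection{Limits of motif-based weights}

The lower bound depends on the number of communities only through the following parameter.

\begin{definition}
A model has width at most $k$, where $k\ge1$, if
\[
|U(x,y)|\le\lambda k\quad\text{and}\quad\int U(x,z)^2\,d\pi(z)\le\lambda^2k\qquad\text{for all }x,y.
\]
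\end{definition}

\noindent A block model with all $\pi_x\ge1/k$ has width at most $k$. This is because the matrix with entries $\sqrt{\pi_x\pi_y}\,U(x,y)$ has norm $\lambda$, which bounds its entries and the lengths of its rows.

\begin{theorem}\label{thm:lower}
Consider a regular model of width at most $k$ with $\snr\le1$ and $W\ge\gamma q$, where $\gamma\in(0,1]$. Let $D\ge1$ be an integer, and suppose that
\[
\Delta:=\frac{(2D)^{14}}{\gamma}\max\Big\{\frac{\snr\cdot k^2}{n},\ \frac{\snr^4k^3}{n}\Big\}\le1 .
\]
Then for every polynomial $f$ of degree at most $D$ in the entries of $A$, and all labels $x,y$,
\[
\big(\E[f\mid x_1=x,\,x_2=y]-\E f\big)^2\le\Delta\cdot\Var f .
\]
\end{theorem}

In words, fixing the labels of two vertices moves $f$ by at most $\sqrt\Delta$ standard deviations. The theorem applies to $t(1,2)$, to any linear combination of counts of motifs with at most $D$ edges, and to entries of powers of a motif-weighted adjacency matrix up to total degree $D$.

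By Cauchy--Schwarz, $f$ has correlation at most $\sqrt\Delta$ with any function of $(x_1,x_2)$, such as the indicator of $x_1=x_2$. Substituting the exponents gives the following.

\begin{corollary}
Fix $\chi\in(0,1)$ and consider balanced models with $k\le n^\chi$. Suppose that either
\begin{enumerate}
\item[(i)] $\chi<1/3$ and $\snr\le1$, or
\item[(ii)] $\snr\le n^{-\beta}$ for a fixed $\beta>\max\{0,(3\chi-1)/4,2\chi-1\}$.
\end{enumerate}
Then for some $c>0$ and all large $n$, every polynomial of degree at most $n^c$ has correlation at most $n^{-c}$ with every function of $(x_1,x_2)$.
\end{corollary}

The proof rests on a bound for the expected signed count of an arbitrary motif. Call a simple graph $H$ with a set $R$ of roots {\em good} if every component contains a root and every non-root has degree at least two. Let $v=v(H)$ be the number of non-roots, and write the number of edges as $v+s$, with $s=s(H)$. A good graph has a spanning forest with one root in each tree, and $s$ is the number of edges outside this forest. Summing degrees shows that $s\ge1$ if $H$ has an edge. Write $U_{uv}=U(x_u,x_v)$.

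\begin{lemma}\label{lem:count}
In a model of width at most $k$, for every good $H$ and all labels of its roots,
\[
\big|\E[U^H\mid x_R]\big|\le\omega(v,s):=\lambda^{v+s}\,k^{\,s+\frac12\min\{s,\,v/3\}} .
\]
\end{lemma}

\noindent The triangle score has $v=3$ and $s=1$. It is the smallest motif that can gain the extra factor $\sqrt k$.

\subsection*{Proof of Lemma~\ref{lem:count}}

Fix the labels of the roots. We compute the expectation by a sequence of linear operations. At each moment some non-roots are {\em active}, and we hold a function of their labels, measured in $L^2$ of the product measure. A vertex is {\em available} if it is active or a root. In the table, $u$ and $u'$ are available.

\begin{center}
\begin{tabular}{|l|l|c|}\hline
Operation & Effect & Norm at most\\ \hline
open$(u,z)$ & activate $z$, multiply by $U_{uz}$ & $\lambda\sqrt k$\\
close$(z,u)$ & multiply by $U_{zu}$, integrate out the active vertex $z$ & $\lambda\sqrt k$\\
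move$(z,z')$ & activate $z'$, multiply by $U_{zz'}$, integrate out the active vertex $z$ & $\lambda$\\
link$(u,u')$ & multiply by $U_{uu'}$ & $\lambda k$\\
drop$(z)$ & integrate out the active vertex $z$ & $1$\\ \hline
\end{tabular}
\end{center}

\noindent The bounds for open and link are the definition of width. Close is the adjoint of open, and move applies the operator $U$ in one variable. None of the bounds depends on which other vertices are active.

A {\em schedule} for a vertex set $Y\supseteq R$ is a sequence of operations that uses each edge of $H[Y]$ once, and activates and integrates out each vertex of $Y\setminus R$ once. By Fubini's theorem, a schedule for all of $H$ maps the constant $1$ to $\E[U^H\mid x_R]$.

\step{Building a schedule.} Start with $Y=R$ and one link for each edge inside $R$. In any schedule, each vertex of $Y$ is available at some moment. We enlarge $Y$ by inserting operations, always using the first case that applies.

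\smallskip
{\sc Case 1:} some $z\notin Y$ has $j\ge2$ neighbors in $Y$. Choose for each neighbor a moment when it is available, and number the neighbors $u_1,\dots,u_j$ in order of these moments. Insert open$(u_1,z)$, then link$(u_i,z)$ for $1<i<j$, then close$(z,u_j)$, each at its moment. Add $z$ to $Y$.

\smallskip
{\sc Case 2:} some component of $H-Y$ has at least two edges to $Y$. Take a shortest path $z_1,\dots,z_j$ in $H-Y$ between two distinct vertices that have neighbors in $Y$. The path is induced and its inner vertices have no neighbor in $Y$. Since Case 1 fails, its only edges to $Y$ are $uz_1$ and $z_ju'$, where possibly $u=u'$. Choose moments when $u$ and $u'$ are available. After reversing the path if needed, the first is no later than the second. Insert open$(u,z_1)$ and the moves along the path at the first moment, and close$(z_j,u')$ at the second. Add the path to $Y$.

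\smallskip
{\sc Case 3:} every component of $H-Y$ has exactly one edge to $Y$. Take a component $C$, with edge $uz_1$ to $Y$. The degree condition implies that $C$ contains a cycle. Let $z_1,\dots,z_j$, with $j\ge1$, be a shortest path in $C$ to a vertex on a cycle of $C$, and {\em mark} one such cycle through $z_j$. At a moment when $u$ is available, insert open$(u,z_1)$, the moves along the path, and drop$(z_j)$. Add the path to $Y$.

\step{Counting the drops.} A marked cycle is disjoint from $Y$ before it is marked, and meets $Y$ afterwards. While it is only partly in $Y$, some component of $H-Y$ has two edges to $Y$. So the whole cycle enters $Y$ before Case 3 is used again. Hence the marked cycles are vertex-disjoint and contain no roots. Each has at least three vertices and an edge outside a fixed spanning forest. There are therefore at most $\min\{s,v/3\}$ drops.

\step{The total norm.} Counting vertices and edges gives
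\[
v=\#\text{open}+\#\text{move}=\#\text{close}+\#\text{move}+\#\text{drop},\qquad s=\#\text{close}+\#\text{link}.
\]
The product of the norm bounds is $\lambda^{v+s}$ times $k$ to the power
\[
\tfrac12(\#\text{open}+\#\text{close})+\#\text{link}=s+\tfrac12\#\text{drop}.
\]
This proves the lemma. \done

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $\eta$ be the maximum in the definition of $\Delta$. We regard a set $H$ of pairs from $[n]$ as a graph on the vertices it covers together with the roots $1,2$. All such sets below have at most $D$ elements. The empty set is good. Put
\[
c_H=\E[X^H\mid x_1=x,x_2=y]=\E[U^H\mid x_1=x,x_2=y].
\]
We construct a random variable $g$ with $\E[gX^H]=c_H$ for every $H$, and $\Var g\le\Delta$. This suffices. The monomials $X^H$ span the polynomials of degree at most $D$, and $\E g=c_\emptyset=1$. Hence
\[
\E[f\mid x_1=x,x_2=y]-\E f=\operatorname{Cov}(f,g),
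\]
and Cauchy--Schwarz finishes the proof.

Let $\xi_e=X_e-U_e$. Given the labels, these variables are independent and centered, with variances $\rho_e=W_e(1-W_e)/\sigma^2$. Put $z_F=\E\rho^F$.

\step{Claim 1: $z_F\ge\gamma^{s(F)}/2$ for good $F$.} We have $\lambda^2k^2\le\eta$, so $\lambda k\le1/(2D)$. Since $\sigma\le1-q$,
\[
\rho_e=\frac{W_e}{q}\Big(1-\frac{\sigma U_e}{1-q}\Big)\ge\frac{W_e}{q}\Big(1-\frac1{2D}\Big).
\]
Use $W_e/q\ge\gamma$ on the $s(F)$ edges outside a spanning forest. By regularity, the product of $W_e/q$ over a forest has expectation $1$. Finally, $(1-\frac1{2D})^D\ge\frac12$.

\step{The certificate.} For good $F\subseteq H$ let
\[
Q(F,H)=\E[\rho^FU^{H\setminus F}]/z_F .
\]
Since $Q(H,H)=1$, there are unique numbers $\kappa_F$, indexed by the good sets, such that
\begin{equation}\label{eq:rec}
c_H=\sum_{F\subseteq H,\ F\text{ good}}\kappa_FQ(F,H)
\end{equation}
for all good $H$. In particular $\kappa_\emptyset=1$. Define $g=\sum_{F\text{ good}}\kappa_F\xi^F/z_F$. The variables $\xi^F$ are orthogonal and have second moments $z_F$, so
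\begin{equation}\label{eq:var}
\Var g=\sum_{F\ne\emptyset\text{ good}}\kappa_F^2/z_F .
\end{equation}

\step{Claim 2: $\E[gX^H]=c_H$ for every $H$.} Given the labels, $\xi^FX^H$ has mean $\rho^FU^{H\setminus F}$ if $F\subseteq H$, and mean zero otherwise. So we only need to check \eqref{eq:rec} when $H$ is not good.

Suppose that a non-root has degree one in $H$. No good $F\subseteq H$ covers it. Integrating its label makes both sides of \eqref{eq:rec} vanish, by regularity. Otherwise $H=H'\cup H''$, where $H'$ is good and $H''$ is the union of the components without roots. Every good $F\subseteq H$ lies in $H'$. Thus \eqref{eq:rec} for $H$ is \eqref{eq:rec} for $H'$ multiplied by $\E U^{H''}$.

\step{Claim 3: $|\kappa_H|\le(2D)^{3s}\omega(v,s)$ for good $H\neq\emptyset$.} Here $v=v(H)$ and $s=s(H)$. Solving \eqref{eq:rec} gives
\[
\kappa_H=\sum(-1)^j\,c_{H_0}\prod_{i=1}^jQ(H_{i-1},H_i),
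\]
where the sum is over chains $H_0\subsetneq\dots\subsetneq H_j=H$ of good sets, with $j\ge0$.

If $F\subseteq F'$ are good, then $F'\setminus F$ is good when all vertices of $F$ are taken as roots. Its parameters are $v(F')-v(F)$ and $s(F')-s(F)$. Also, $\rho^F/z_F$ is a probability density on the labels of those roots. Lemma~\ref{lem:count} therefore gives
\[
|Q(F,F')|\le\omega\big(v(F')-v(F),\,s(F')-s(F)\big),
\]
and it bounds $c_{H_0}$ directly. The function $\min\{s,v/3\}$ is superadditive and $k\ge1$, so each chain contributes at most $\omega(v,s)$ in absolute value.

To count the chains, cut $H$ at the roots and at the $a$ non-roots of degree at least three. This splits its edges into $s+a$ paths, some possibly closed. Counting their ends gives $3a\le2(s+a)$, so there are at most $3s$ paths. Every good subset of $H$ is a union of these paths. The value $s(H_i)$ increases strictly along a chain, so $j\le s$. A chain is determined by the index at which each path first appears. Hence there are at most $(s+1)^{3s}\le(2D)^{3s}$ chains.

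\step{Claim 4: at most $n^v(2D)^{6s}$ good sets have parameters $v,s$.} Take a spanning forest with one root in each tree. Each non-root leaf meets one of the $s$ other edges, so there are at most $2s$ such leaves. List the non-roots in depth-first preorder, which gives at most $n^v$ lists. The parent of a listed vertex is its predecessor, unless the vertex comes first or follows a leaf. There are at most $2s$ exceptions. They and their parents can be specified in at most $(v+1)^{4s}$ ways, and the other edges in at most $(v+2)^{2s}$ ways. The claim follows since $v<D$.

\step{Summation.} Let $j=\min\{s,v/3\}$. Since $\snr\le1$ and $v\ge3j$,
\[
n^v\omega(v,s)^2=\snr^v\Big(\frac{\snr\cdot k^2}{n}\Big)^sk^j
\le\Big(\frac{\snr^4k^3}{n}\Big)^{j}\Big(\frac{\snr\cdot k^2}{n}\Big)^{s-j}\le\eta^s .
\]
We have $(2D)^{12}\eta/\gamma\le1/4$. So \eqref{eq:var} and Claims 1, 3 and 4 give
\[
\Var g\le2D\sum_{s\ge1}\Big(\frac{(2D)^{12}\eta}{\gamma}\Big)^s\le\frac{(2D)^{14}\eta}{\gamma}=\Delta .
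\]
This proves the theorem. \done

\subsection{Recovery below the threshold}

\subsection*{Proof of Theorem~\ref{thm:dense}}

\step{The model.} We have $2I\preceq T\preceq8I$, and the rank-two term in \eqref{eq:model} has norm at most $2$. Hence $0\preceq M\preceq10I$ and $M\one=0$. Expanding $\Pi$ shows that $M-T$ has bounded rank, bounded norm, and entries $O(k^{-1/2})$. In particular $\|M\|=\Theta(1)$.

Since $\beta>2\chi-1$, we have $\mu\to0$. So all edge probabilities lie in $[1/4,3/4]$, the model is balanced, and $U=\mu M$. It follows that $\snr=n\mu^2\|M\|^2/k^2=\Theta(n^{-\beta})$. The assumptions on $\beta$ also give
\begin{equation}\label{eq:scales}
\frac{\mu n}{k}\le\sqrt n,\qquad \frac{\Lambda}{n^{3/2}}=\Theta\big(n^{(3\chi-1-4\beta)/2}\big)=n^{\Omega(1)},\qquad \frac{\mu^2n}{k}=\Theta(n^{\chi-\beta})=n^{\Omega(1)} .
\end{equation}

\step{Claim 1: $M\diag(M^3)=78\sqrt k\,e_1+O(1)$ in each coordinate.} For $1<x<k$, counting closed walks of length three gives
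\[
(T^3)_{xx}=(5+b_x)^3+4(5+b_x)+2(5-b_x)=170+78b_x .
\]
The matrix $M^3-T^3$ has bounded rank and norm, and hence bounded Frobenius norm. So $\diag(M^3)=170\cdot\one+78b+r$ with $|r|=O(1)$. Now $M\one=0$ and $|Mr|=O(1)$.

It remains to compute $Mb$. We have $|\Pi b-b|\le k^{-1/2}$. The middle matrix in \eqref{eq:model} maps $b$ to $\sqrt k\,e_1+Tb-b/\sqrt k$. Applying $\Pi$ subtracts the mean of this vector, which is $O(1)$. Thus $Mb=\sqrt k\,e_1+O(1)$ in each coordinate.

\medskip
Let $\delta=\sqrt{k/n}\,\log n$. With probability $1-n^{-\omega(1)}$, every community has $(1\pm\delta)n/k$ vertices. We condition on labels with this property. Let $S$ be the $n\times n$ matrix with entries $M_{x_ux_v}$. Its entries are $O(1)$ and $\|S\|=O(n/k)$. Each row has squared length $O(n/k)$, and therefore $\ell_1$-norm $O(n/\sqrt k)$.

\step{Claim 2: $\E L(u)=\Lambda\,(78\cdot1_{x_u=1}+o(1))$ uniformly in $u$.} The mean is $\mu^4$ times the sum of $S_{uv}S_{vw}S_{wz}S_{zv}$ over distinct $v,w,z\ne u$. Let $N$ be the diagonal matrix of community sizes divided by $n/k$. The sum over {\em all} triples equals
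\[
(n/k)^3\big(MN\diag(MNMNM)\big)_{x_u}.
\]
Since $\|N-I\|\le\delta$, the vectors $N\diag(MNMNM)$ and $\diag(M^3)$ differ by $O(\delta)$ in each coordinate. Their images under $M$ differ by $O(\delta\sqrt k)=o(\sqrt k)$ in Euclidean norm.

The triples in which two of $u,v,w,z$ coincide contribute $O(n/\sqrt k)\cdot O(n/k)$ in absolute value, by the row bounds and Cauchy--Schwarz. This is an $O(k/n)$ fraction of $(n/k)^3\sqrt k$. Claim 2 now follows from Claim 1.

\step{Claim 3: $\Var L(u)=O(n^3)$.} The matrix $\E X$ is $\mu S$ with its diagonal removed. By \eqref{eq:scales} and (F3), $\E\|X\|^4=O(n^2)$. Let $Y$ be $X$ with row and column $u$ deleted, and let $\tau_v=(Y^3)_{vv}$.

Fix a vector $a$, and let $\Gamma$ be the diagonal matrix with entries $a_v$. The derivative of $\sum_va_v\tau_v=\tr(\Gamma Y^3)$ in the variable $Y_{ij}$, $i<j$, is $2(\Gamma Y^2+Y\Gamma Y+Y^2\Gamma)_{ij}$. The Frobenius norm of $\Gamma$ is $|a|$, so
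\begin{equation}\label{eq:grad}
\sum_{i<j}\Big(\partial_{ij}\sum_va_v\tau_v\Big)^2\le18\|X\|^4|a|^2 .
\end{equation}
Taking $a=e_v$ and applying (F1) gives $\Var\tau_v=O(n^2)$. Moreover,
\[
|\E\tau_v|=\big|((\E Y)^3)_{vv}\big|\le\|\E Y\|\cdot|(\E Y)e_v|^2=O(\mu^3n^2/k^2)=O(n).
\]
Now $L(u)=\sum_vX_{uv}\tau_v$, and its derivative in $X_{uv}$ is $\tau_v$. We bound the other derivatives by \eqref{eq:grad} with $a_v=X_{uv}=\pm1$. Then (F1) gives
\[
\Var L(u)\le\sum_v\E\tau_v^2+18n\,\E\|X\|^4=O(n^3).
\]

\step{Recovery.} Apply (F2) with a large constant $p$. By Claim 3, \eqref{eq:scales} and a union bound, \whp{} $|L(u)-\E L(u)|\le\Lambda$ for every $u$. By Claim 2, the set $B_1$ in Algorithm~\ref{alg:seed} is then exactly community $1$.

For a true community $B_x$, the sum $\sum_{v\in B_x}X_{uv}$ has mean $\mu|B_x|(T_{x_ux}+o(1))$. \textit{Whp} all these sums are within $\sqrt{n/k}\,\log n$ of their means, and this error is $o(\mu n/k)$ by \eqref{eq:scales}. We have $T_{yx}\ge1$ if $|y-x|\le1$, and $T_{yx}=0$ otherwise. So Lemma~\ref{lem:chain} applies. The running time is dominated by the computation of $X^2$. \done

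\medskip
\spara{Remark.} Averaging over the labels in Claims 2 and 3 gives $\E L(1)^2=o(\Lambda^2)$, while the mean of $L(1)$ given $x_1=1$ is $(78+o(1))\Lambda$. So in this model the conclusion of Theorem~\ref{thm:lower} already fails for a polynomial of degree four.

\subsection*{Proof of Theorem~\ref{thm:sparse}}

\step{The model.} Choose an integer $m\ge2$ with $1/(3m)\le\alpha$ and $\chi-1/(6m)>1/3$. Put
\[
d=n^{1/(3m)},\qquad\ell=2m,\qquad h=\big\lfloor(k/\sqrt d)^{1/\ell}\big\rfloor,\qquad K=h^\ell\sim k/\sqrt d,\qquad w=\frac{\log^2n}{d}.
\]
Both $h^2/d$ and $d/h$ are $n^{\Omega(1)}$. Choose disjoint sets of labels $I_0,\dots,I_m\subseteq[k]$ with $|I_j|=h^{2(m-j)}$ and $I_m=\{1\}$. Together they have at most $2K$ elements. Let $P_0$ be the sum of three symmetric matrices, whose nonzero entries are as follows:
\begin{itemize}
\item the {\em funnel} has entry $1/(4|I_{j-1}|)$ between each label in $I_j$ and each label in $I_{j-1}$;
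\item the {\em loops} have entry $1/h$ at $(x,x)$ for $x\in I_0$;
\item the {\em chain} has entry $w$ at $(x,y)$ whenever $|x-y|\le1$.
\end{itemize}
Their norms are at most $1/(2h)$, $1/h$ and $3w$, so $\|P_0\|\le2/h$. The vector $r=\one-P_0\one$ has entries in $[1/2,1]$. Define
\[
P=P_0+\frac{rr^{\top}}{\one^{\top}r},\qquad W=\frac{dk}{n}P .
\]
The added term has entries in $[1/(4k),2/k]$, and $P\one=\one$. Since $dk\le n$, this is a balanced model with $q=d/n$. By interlacing, all eigenvalues of $P$ other than the top one have absolute value at most $2/h$. Hence $\snr=O(d/h^2)=n^{-\Omega(1)}$.

The matrix $P$ differs from the chain by a matrix of rank at most $2K+1$. Therefore
\begin{equation}\label{eq:return}
P^\ell_{xx}\le\frac1k+\Big(\frac2h\Big)^\ell=O(1/K),\qquad
\tr P^\ell\le1+(2K+1)\Big(\frac2h\Big)^\ell+k(3w)^\ell=O(1).
\end{equation}
Write $\avg_I f$ for the average of a vector $f$ over $I$. For $f\ge0$ and $x\in I_j$ with $j\ge1$,
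\begin{equation}\label{eq:step}
\tfrac14\avg_{I_{j-1}}f\le(Pf)(x)\le\avg_{I_{j-1}}f+\frac2h\|f\|_\infty+2\avg_{[k]}f .
\end{equation}
For all other $x$, the upper bound holds without its first term.

\step{The algorithm.} Split $[n]$ in advance into nearly equal parts $V_0,\dots,V_m$. Let $C_0$ be the set of vertices on $\ell$-cycles of $G[V_0]$. For $1\le i<m$, let $C_i$ be the set of vertices of $V_i$ with a neighbor in $C_{i-1}$. Select the vertices of $V_m$ with at least $\sqrt d/\log n$ neighbors in $C_{m-1}$. This takes polynomial time. We show that \whp{} it selects exactly the vertices of $V_m$ with label $1$.

Let $f_i(x)$ be $k/n$ times the number of vertices of $C_i$ with label $x$. \textit{Whp} each community has $(1+o(1))n/((m+1)k)$ vertices in each part, so $\|f_i\|_\infty\le1$. The set $C_i$ does not depend on edges that meet $V_{i+1}$. Thus, given the labels and $C_i$, the number of neighbors of $u\in V_{i+1}$ in $C_i$ is a sum of independent Bernoulli variables with total mean $d(Pf_i)(x_u)$. These sums are independent for different $u$.

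\step{Claim 1: \whp{} $\avg_{I_i}f_i=\Omega(d^{\,i+1/2-m})$ for $0\le i<m$.} Condition on labels with typical community sizes. Inside $V_0$, a community in $I_0$ contains a binomial random graph with $n'=\Theta(n/k)$ vertices and edge probability $a/n'$, where $a=\Theta(d/h)\to\infty$. Let $Z$ count its $\ell$-cycles through a fixed vertex. Then
\[
\E Z=\Theta(a^\ell/n')=\Theta(d^{1/2-m})=o(1).
\]
If two distinct cycles through this vertex cover $j$ vertices, then $j\le2\ell-1$ and they have at least $j+1$ edges. So $\E Z(Z-1)=O(a^{2\ell}/n'^2)=o(\E Z)$. It follows that $\Pr[Z>0]=\Omega(d^{1/2-m})$.

The fractions of vertices on such cycles in the $K$ communities are independent and lie in $[0,1]$. Their sum has mean $\Omega(Kd^{1/2-m})=\Omega(kn^{-1/3})$, which tends to infinity. A Chernoff bound gives the case $i=0$.

Suppose that the claim holds for $i-1$, where $1\le i<m$. By \eqref{eq:step}, each vertex of $V_i$ with label in $I_i$ joins $C_i$ independently with probability $\Omega(d^{\,i+1/2-m})$. The expected number that join is at least $\Omega(n^{2/3}/k)\to\infty$, so a Chernoff bound gives the claim for $i$.

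\step{Claim 2: \whp{} $d(Pf_{m-1})(x)=O(\log n+d/h)$ for all $x\ne1$.} Here we do not condition on the labels. Put $p(x)=d^\ell(k/n)P^\ell_{xx}$. This bounds the expected number of $\ell$-cycles through a vertex with label $x$. Counting paths through $V_i,\dots,V_0$ that end on a cycle gives
\[
\E f_i(x)\le d^{\,i}(P^ip)(x).
\]
By \eqref{eq:return}, $\|p\|_\infty=O(d^{1/2-m})$ and $\avg_{[k]}p=O(d^{-m})$. The matrix $P$ preserves the average over $[k]$ and does not increase the maximum. Since $h\ge\sqrt d$, induction with \eqref{eq:step} shows that
\[
(P^ip)(x)=O(d^{-m})\qquad\text{for }1\le i<m\text{ and }x\notin I_i\cup\dots\cup I_m .
\]
Thus the averages of $f_{m-1}$ over $[k]$ and over each of $I_0,\dots,I_{m-2}$ have expectation $O(1/d)$. By Markov's inequality, \whp{} these $m$ averages are all at most $(\log n)/d$. The claim follows from \eqref{eq:step} and $\|f_{m-1}\|_\infty\le1$.

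\step{Recovery.} By Claim 1 and \eqref{eq:step}, a vertex of $V_m$ with label $1$ expects $\Omega(\sqrt d)$ neighbors in $C_{m-1}$. By Claim 2, every other vertex of $V_m$ expects at most $\sqrt d\,n^{-\Omega(1)}$. Chernoff bounds show that the selection is correct \whp.

Finally, take $V'=V_m$ in Lemma~\ref{lem:chain}. A vertex $u$ expects $\Theta(dP_{x_ux})$ neighbors in $B_x$. This is $\Omega(\log^2n)$ if $|x_u-x|\le1$, and $O(d/h^2+d/k)=o(1)$ otherwise. Call $u$ attached to a set if it has at least $\log^{3/2}n$ neighbors there. \textit{Whp} this test is correct for all $u$ and $x$, and the lemma recovers all labels. \done

\subsection*{Proof of Proposition~\ref{prop:clique}}

Let $\delta=2\chi-1-\beta$, so $0<\delta<\chi$. Take $W=1$ inside communities and $W=n^{-\delta}$ between them. Then $q\sim n^{-\delta}$, the model is balanced, and $\snr\sim n/(k^2q)\sim n^{-\beta}$.

Let $r=\lceil3/\delta\rceil$ and $t=\lceil n/(2k)\rceil$. For each $r$-clique $S$, form the union of $S$ and its common neighbors. Output this set if it is a clique with at least $t$ vertices. \textit{Whp} all communities have $(1+o(1))n/k$ vertices. The first $r$ vertices of a community have a common neighbor outside it with probability at most $n^{-2}$. So \whp{} every community is output.

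Conversely, \whp{} each vertex has at most $t/2$ neighbors in each other community. A $t$-clique that meets several communities then has at most $t/2$ vertices in each, and so has at least $t^2/4$ edges between communities. The expected number of such cliques is at most $n^{t-\delta t^2/4}=o(1)$. Hence every output set lies inside one community. By construction it then equals that community. \done

\section{Conclusion}

Triangles can reveal communities polynomially far below the KS threshold, with many fewer communities than the planted partition model suggests. Among balanced models, low-degree polynomials cannot cross the threshold with $n^{1/3-\epsilon}$ communities, while triangles cross it in some model with $n^{1/3+\epsilon}$. Between $n^{1/3}$ and $n^{3/5}$ communities, a triangle with one pendant edge attains the best exponent over this class, and no combination of motifs with up to $n^{c}$ edges improves on it.

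Three questions remain open. First, our sparse construction has polynomial degree, and we do not know whether the exponent $1/3$ is attained at constant degree. Second, we determine the extreme case over all balanced models, and it would be valuable to read off the threshold of an individual model from its connectivity matrix. Third, the lower bound uses a floor on the edge probabilities. Without one, a motif may be absent from most communities, and this could change the answer.

\begin{thebibliography}{99}
\small

\bibitem{AS} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. {\em Comm. Pure Appl. Math.} 71, 2018.

\bibitem{BB} K.~Bangachev and G.~Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202, 2025.

\bibitem{BGL} A.~Benson, D.~Gleich and J.~Leskovec. Higher-order organization of complex networks. {\em Science} 353, 2016.

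\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan and M.~R\'acz. Testing for high-dimensional geometry in random graphs. {\em Random Structures Algorithms} 49, 2016.

\bibitem{CGV} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.

\bibitem{CMSW} B.~Chin, E.~Mossel, Y.~Sohn and A.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. {\em COLT}, 2025. arXiv:2503.03047.

\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. {\em Phys. Rev. E} 84, 2011.

\bibitem{KMS} V.~Kanade, E.~Mossel and T.~Schramm. Global and local information in clustering labeled block models. {\em IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{MS} J.~Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. {\em J. Funct. Anal.} 262, 2012.

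\bibitem{OD} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SchW} T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. {\em Ann. Statist.} 50, 2022.

\bibitem{SoW} Y.~Sohn and A.~Wein. Sharp phase transitions in estimation with low-degree polynomials. {\em STOC}, 2025.

\bibitem{TPM} C.~Tsourakakis, J.~Pachocki and M.~Mitzenmacher. Scalable motif-aware graph clustering. {\em WWW}, 2017. arXiv:1606.06235.

\bibitem{V} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
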